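# One inner iteration at every outer iteration: a Lagrangian barrier algorithm for convex problems with a self-concordant Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint showed that, on nondegenerate problems, their Lagrangian barrier algorithm eventually needs one inner iteration per outer iteration. We add a term to their shifts and obtain an algorithm which takes one Newton step at every outer iteration. We assume a convex problem with a self-concordant Lagrangian and a Kuhn-Tucker point. The start must have positive multipliers, minimize the corresponding Lagrangian and give a nonsingular Newton system. For every fixed penalty parameter, the objective value and constraint violation at a weighted average of the iterates then converge R-linearly, without any constraint qualification, strict complementarity or second-order sufficiency. In our bound on the number of Newton steps, an interior-point term and a multiplier-method term are added rather than multiplied. For a convex quadratic objective with $m$ convex quadratic constraints, the bound is $O(\sqrt m\log(1/\epsilon))$, provided that the initial multipliers dominate an optimal multiplier vector and the penalty parameter is below a positive threshold independent of the accuracy $\epsilon$. The additive bound extends to conic constraints.

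**Keywords:** Convex optimization, inequality constraints, barrier methods, multiplier methods, complexity.

## 1 Introduction

The subject of this paper is the convex programming problem

$$\underset{x\in\Re^n}{\text{minimize}}\quad f(x) \tag{1.1}$$

subject to

$$c_i(x)\ge 0,\quad i=1,\dots,m. \tag{1.2}$$

Simple bounds, if present, are counted amongst the constraints (1.2). We write $\ell(x,\lambda)=f(x)-\lambda^Tc(x)$ for the Lagrangian, and make two assumptions.

**AS1.** The functions $f$ and $-c_i$ are convex and three times continuously differentiable on $\Re^n$, and the problem has a Kuhn-Tucker point $(x^*,\lambda^*)$.

**AS2.** A constant $M\ge0$ is known such that, for all $x$, $h$ and all $\lambda\ge0$,

$$|\nabla_x^3\ell(x,\lambda)[h,h,h]|\le 2M\,(\nabla_x^2\ell(x,\lambda)[h,h])^{3/2}.$$

Linear, convex quadratic and convex quadratically constrained problems satisfy AS2 with $M=0$. It also holds when $f$ is strongly convex with bounded third derivatives and $|\nabla^3c_i[h,h,h]|\le \text{const}\,\|h\|\,|\nabla^2c_i[h,h]|$, as for exponential and log-sum-exp constraints.

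The Lagrangian barrier algorithm of Conn, Gould and Toint (1997), which does not require convexity, alternates two operations. An inner iteration approximately minimizes a shifted logarithmic barrier function. Its shifts $s_i=\mu\lambda_i^\alpha$, $0<\alpha\le1$, depend on Lagrange multiplier estimates $\lambda_i$, which an outer iteration then updates. The attraction is that the penalty parameter $\mu$ need not tend to zero, so the Hessians stay bounded.

Conn, Gould and Toint (1992) asked how much work the inner iterations require, and proved that one per outer iteration is eventually enough. Their theorem needs independent active constraint gradients, strict complementarity and second-order conditions. It does not bound the work done before this regime begins. Short-step interior-point methods have the opposite merits. They take one Newton step per parameter update from the outset, and need $O(\sqrt m\log(1/\epsilon))$ steps on convex quadratically constrained problems (Nesterov and Nemirovskii, 1994). However, their Hessians grow without bound.

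We show that, on convex problems, one algorithm can have both sets of merits. We keep the Lagrangian barrier function and the first-order multiplier update, and change the shifts. When $M=0$ they are

$$s_i=\mu\lambda_i+\nu/\lambda_i, \tag{1.3}$$

where $\mu$ is fixed and $\nu$ is halved, kept or doubled according to a simple test. Exactly one Newton step separates consecutive multiplier updates, and there is no linesearch or trust region. Under AS1, AS2 and a condition AS3 on the starting point, we prove the following.

1. For every $\mu\ge0$, the objective value and constraint violation at a weighted average of the iterates converge R-linearly, however degenerate the problem is.

2. An error measure is reduced from $E_0$ to $\epsilon$ in
$$O\Big(1+\sqrt m\,L+\mu\min\{\kappa L,\;R^2/\epsilon\}+M^2E_0+\sqrt{\Gamma_0L}\Big),\qquad L=\log(E_0/\epsilon), \tag{1.4}$$
Newton steps. Here $\kappa$ is a growth constant of the dual function and $R$ is the diameter of a dual level set. The quantity $\Gamma_0$ vanishes if the initial multipliers dominate $\lambda^*$.

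3. If $M=\Gamma_0=0$, there is a threshold $\mu_*>0$, independent of $\epsilon$, such that every $\mu\le\mu_*$ gives the bound $O(1+\sqrt m\,L)$.

In (1.4), $\sqrt m\,L$ is the cost of a short-step logarithmic barrier method. The term in $\mu$ has the form of the bound on the outer iterations of the method of multipliers with *exact* inner minimization. The term $M^2E_0$ is the usual cost of one damped Newton minimization. These costs are added, not multiplied. We do not treat nonconvex problems, and we claim nothing for the original shifts.

Taking one step per multiplier update goes back at least to the local theory of Tapia (1977). Polyak (1992) and Melman and Polyak (1996) bound the Newton work per update of the modified barrier method after a "hot start", on nondegenerate problems. Freund (1991) gives a polynomial shifted barrier method for linear programming, in which a fixed shift vector is scaled down to zero. Pougkakiotis and Gondzio (2021) prove a polynomial bound for a proximal multiplier method whose penalty parameter vanishes with the barrier parameter. Zhang *et al.* (2025) obtain an $O(1/\epsilon)$ bound for a barrier-smoothed augmented Lagrangian. Reweighted barriers improve on $\sqrt m$ when $m\gg n$ (Lee and Sidford, 2019), a question we do not pursue.

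The closest work uses the interpretation of multiplier methods as dual proximal methods (Rockafellar, 1976; Eckstein, 1993). In this interpretation the two terms of (1.3) correspond roughly to quadratic and logarithmic kernels. Laude (2026) chooses proximal stepsizes so that each subproblem starts in the region of fast Newton convergence. He obtains a small number of Newton steps per update, and fast outer rates under metric subregularity. Our test for $\nu$ serves the same purpose as his choice of stepsize. De Marchi, Malitsky and Taylor (2026) analyze proximal methods with a logarithmic kernel, and obtain a total complexity slightly worse than that of interior-point methods. Their way of avoiding the infinite Bregman distance to a boundary solution has a counterpart in part (iv) of our proof. We know of no earlier result giving either the additive bound (1.4) or the short-step rate with a fixed penalty parameter.

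Section 2 collects notation and two known results, and section 3 states the algorithm. The analysis is in section 4, and conic constraints are treated in section 5.

## 2 Notation

Unlabelled norms are two-norms, and $\|h\|_B=(h^TBh)^{1/2}$. Inequalities, minima and maxima of vectors are componentwise, and $t_+=\max(t,0)$. The Jacobian of $c$ is $A(x)$. The gradient and Hessian of $\ell$ with respect to $x$ are $g_\ell(x,\lambda)$ and $H_\ell(x,\lambda)$. By AS1, $H_\ell$ is positive semidefinite and nondecreasing in $\lambda\ge0$.

Let $f^*=f(x^*)$ and $d(\lambda)=\inf_x\ell(x,\lambda)$, so that $d(\lambda)\le f^*$ for $\lambda\ge0$. The set of Lagrange multipliers is

$$\mathcal M=\{y\ge0\mid g_\ell(x^*,y)=0,\ y^Tc(x^*)=0\},$$

and $\ell(x,y)\ge f^*$ for all $x$ and all $y\in\mathcal M$. We also let $G(\lambda)=-\sum_i\log\lambda_i$.

Given positive vectors $\lambda$ and $s$, the Lagrangian barrier function is

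$$\Psi(x,\lambda,s)=f(x)+P(c(x)),\qquad P(c)=-\sum_{i=1}^m\lambda_is_i\log(1+c_i/s_i). \tag{2.1}$$

It differs from that of Conn, Gould and Toint by a term independent of $x$. We have $P(0)=0$ and $\nabla P(0)=-\lambda$, so convexity of $P$ gives $\Psi(x,\lambda,s)\ge\ell(x,\lambda)$. The first-order multiplier estimates are $\bar\lambda(x,\lambda,s)=-\nabla P(c(x))$, that is,

$$\bar\lambda_i(x,\lambda,s)=\frac{\lambda_is_i}{c_i(x)+s_i}. \tag{2.2}$$

In these terms,

$$\nabla_x\Psi=g_\ell(x,\bar\lambda),\qquad \nabla_x^2\Psi=H_\ell(x,\bar\lambda)+A(x)^T\nabla^2P(c(x))A(x). \tag{2.3}$$

A convex $C^3$ function $\varphi$ on an open convex set is *self-concordant with constant $C$* if it tends to infinity at the boundary and $|\nabla^3\varphi[h,h,h]|\le2C(\nabla^2\varphi[h,h])^{3/2}$. Let $B=\nabla^2\varphi(x)$, and suppose that $C\|h\|_B\le\zeta<1$. Then $x+h$ lies in the domain, and

$$(1-\zeta)^2B\preceq\nabla^2\varphi(x+h)\preceq(1-\zeta)^{-2}B \tag{2.4}$$

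(Nesterov and Nemirovskii, 1994, Theorem 2.1.1). Integration gives

$$\nabla\varphi(x+h)-\nabla\varphi(x)=\tilde Bh,\qquad(1-\zeta)B\preceq\tilde B\preceq(1-\zeta)^{-1}B. \tag{2.5}$$

The constant in Hoffman's (1952) error bound for a consistent linear system depends only on the coefficient matrix. Hence there is a $\chi$, depending only on $A(x^*)$ and $c(x^*)$, such that

$$\operatorname{dist}\big(\lambda,\{y\in\mathcal M\mid y\le b\}\big)\le\chi\big(\|g_\ell(x^*,\lambda)\|+\lambda^Tc(x^*)\big) \tag{2.6}$$

whenever $0\le\lambda\le b$ and the set on the left is non-empty.

## 3 Statement of the algorithm

Fix a penalty parameter $\mu\ge0$ and let $\delta=10^{-3}$. This value keeps the arithmetic simple and has not been tuned. For $\nu>0$, define

$$\tau(\nu)=\frac{\nu}{1+M^2\nu},\qquad\mu_\nu=\mu(1+M^2\nu),\qquad s_i(\lambda,\nu)=\mu_\nu\lambda_i+\frac{\nu}{\lambda_i}. \tag{3.1}$$

Every weight $\lambda_is_i$ in (2.1) is then at least $\nu$, and we call $\nu$ the *floor*. With these shifts, $\nabla^2P(0)$ is

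$$D(\lambda,\nu)=\operatorname{diag}(\lambda_i/s_i)=\big(\mu_\nu I+\nu\nabla^2G(\lambda)\big)^{-1}. \tag{3.2}$$

We say that $\nu$ is *acceptable* at $(x,\lambda)$ if

$$\|c(x)\|^2_{D(\lambda,\nu)}\le\delta^2\tau(\nu). \tag{3.3}$$

All sufficiently large floors are acceptable.

> **Algorithm 3.1 [Single-step Lagrangian barrier algorithm]**
>
> **Step 0: [Initialization]** Choose $x^{(0)}$, $\lambda^{(0)}>0$ and a floor $\nu_0$ which is acceptable at $(x^{(0)},\lambda^{(0)})$. Set $k=0$.
>
> **Step 1: [Inner iteration]** Set $s^{(k)}=s(\lambda^{(k)},\nu_k)$. Let $g$ and $H=H^{(k)}$ be the gradient and Hessian of $\Psi(\cdot,\lambda^{(k)},s^{(k)})$ at $x^{(k)}$. Find $p$ with
> $$\|Hp+g\|_{H^{-1}}\le\tfrac1{50}\|g\|_{H^{-1}}, \tag{3.4}$$
> and set $x^{(k+1)}=x^{(k)}+p$.
>
> **Step 2: [Update the multiplier estimates]** Set $\lambda^{(k+1)}=\bar\lambda(x^{(k+1)},\lambda^{(k)},s^{(k)})$.
>
> **Step 3: [Adjust the floor]** Let $\nu_{k+1}$ be the smallest of $\frac12\nu_k$, $\nu_k$ and $2\nu_k$ which is acceptable at $(x^{(k+1)},\lambda^{(k+1)})$. Replace $k$ by $k+1$ and return to Step 1.

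The exact Newton step satisfies (3.4). So does a sufficiently advanced conjugate gradient iterate, since the left-hand side is the error which that method minimizes. The solution estimate after $N$ iterations is

$$\bar x^{(N)}=\frac1{T_N}\sum_{k<N}\frac{x^{(k+1)}}{\nu_k},\qquad T_N=\sum_{k<N}\frac1{\nu_k}. \tag{3.5}$$

Such averages are customary for nonquadratic multiplier methods (Tseng and Bertsekas, 1993). We require the following of the starting point.

**AS3.** $g_\ell(x^{(0)},\lambda^{(0)})=0$, and $H_\ell(x^{(0)},\lambda^{(0)})+A(x^{(0)})^TA(x^{(0)})$ is nonsingular.

If $f$ is strongly convex, one unconstrained minimization achieves AS3 for any $\lambda^{(0)}>0$. If (1.2) includes finite lower and upper bounds on every variable, no minimization is needed. Take any $x^{(0)}$, feasible or not, and any $\Lambda>0$. Give every constraint the multiplier $\Lambda$, and let $r$ be the resulting gradient of the Lagrangian. Now add $(r_j)_+$ to the multiplier of the $j$-th lower bound, and $(-r_j)_+$ to that of the $j$-th upper bound. Then AS3 holds, and $\lambda^{(0)}\ge\lambda^*$ whenever $\Lambda\ge\|\lambda^*\|_\infty$.

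## 4 Convergence analysis

We measure the error at iteration $k$ by

$$E_k=f^*-\ell(x^{(k)},\lambda^{(k)})+\tfrac23\delta^2\phi(\nu_k),\qquad\phi(\nu)=\int_0^\nu\frac{dt}{1+M^2t}. \tag{4.1}$$

Note that $\tau(\nu)\le\phi(\nu)\le\nu$. The extent to which $\lambda$ underestimates a vector $y\ge0$ is measured by

$$\Gamma(y,\lambda)=\sum_{i=1}^m(y_i/\lambda_i-1)_+,$$

and we set $\Gamma_0=\Gamma(\lambda^*,\lambda^{(0)})$. Let $R$, which may be infinite, be the diameter of

$$\mathcal L=\{\lambda\ge0\mid d(\lambda)\ge f^*-E_0\}.$$

Finally, for $N\ge1$, let

$$\kappa_N=7\chi^2(\beta_N+E_0),\qquad\beta_N=\max\big\{\|H_\ell(x,2\lambda^{(k)})\|\ \big|\ \|x-x^*\|\le1,\ k<N\big\}.$$

If the constraints are linear, $\kappa_N$ does not depend on $N$.

We do not keep the iterates near a central path, and we do not show that each iteration reduces the error by a fixed factor. We show instead that

(i) the floor makes $\Psi$ self-concordant;

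(ii) one Newton step recreates the conditions under which it was taken;

(iii) each iteration reduces $E_k$ by a multiple of $\tau(\nu_k)$;

(iv) on average, $\nu_k$ cannot be small relative to $E_k$;

(v) these two facts bound the number of iterations;

(vi) the average (3.5) inherits the accuracy $E_k$; and

(vii) the rate is always linear.

**Theorem 4.1** *Assume AS1–AS3 and let $\mu\ge0$. The following statements hold, with $a$ an absolute constant.*

*(a) Algorithm 3.1 is well defined. That is, each $H^{(k)}$ is positive definite, each step stays in the domain of $\Psi$, and Step 3 always finds an acceptable floor. The $E_k$ are positive and strictly decreasing, and $|f^*-\ell(x^{(k)},\lambda^{(k)})|\le4E_k$. If $\mu>0$, then*

$$H^{(k)}\preceq1.01\big(H_\ell(x^{(k)},\lambda^{(k)})+\mu^{-1}A(x^{(k)})^TA(x^{(k)})\big). \tag{4.2}$$

*(b) Let $0<\epsilon<E_0$ and $L=\log(E_0/\epsilon)$. If $N\ge1$ and $E_N\ge\epsilon$, then*

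$$N\le a\big(\sqrt m\,L+\sqrt{\Gamma_0L}+M^2E_0\big)+48\mu\min\{\kappa_NL,\;R^2/\epsilon\}. \tag{4.3}$$

*(c) If $12M^2E_j\le\delta^2$ and $N\ge\max(2j,1)$, then*

$$f(\bar x^{(N)})-f^*\le a\Big(\sqrt m\,\frac{E_j}N+\max_{k<N}\|\lambda^{(k)}\|\sqrt{\frac{\mu E_j}N}\Big),$$

$$\|\min(c(\bar x^{(N)}),0)\|\le a\Big(\|\nabla G(\lambda^{(0)})\|\frac{E_j}N+\sqrt{\frac{\mu E_j}N}\Big).$$

*(d) The quantities $E_N$, $|f(\bar x^{(N)})-f^*|$ and $\|\min(c(\bar x^{(N)}),0)\|$ converge R-linearly to zero. If $\mu>0$, the $\kappa_N$ are bounded and $\lambda^{(k)}$ converges R-linearly to a member of $\mathcal M$.*

**Proof.** Within iteration $k$ we drop the index, and mark quantities of iteration $k+1$ by $+$. Thus $c=c(x)$, $c^+=c(x^+)$, $A=A(x)$, $D=D(\lambda,\nu)$, $\tau=\tau(\nu)$ and $\Psi=\Psi(\cdot,\lambda,s)$. We also write

$$r=g_\ell(x,\lambda),\qquad\bar D=\nabla^2P(c),\qquad\omega=\delta\sqrt\tau.$$

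By (3.1), $\omega\le\delta\sqrt\nu$, $M\omega\le\delta$ and $\mu_\nu\omega^2=\delta^2\mu\nu$.

**(i) Self-concordance.** Since $\lambda_is_i\ge\nu$, the function $P$ is self-concordant with constant $\nu^{-1/2}$.

Take any point in the domain of $\Psi$ and any direction. Let primes denote directional derivatives, with the multipliers in $\ell$ frozen at $\bar\lambda$. Put $\theta_i=c_i'/(c_i+s_i)$, $\sigma_1=\ell''$ and $\sigma_2=\sum_i\lambda_is_i\theta_i^2$. Then

$$\Psi''=\sigma_1+\sigma_2,\qquad\Psi'''=\ell'''+3\sum_i\bar\lambda_ic_i''\theta_i-2\sum_i\lambda_is_i\theta_i^3.$$

We have $|\theta_i|\le\sqrt{\sigma_2/\nu}$ and $\sum_i\bar\lambda_i|c_i''|\le\sigma_1$. Also $(3\sigma_1+2\sigma_2)\sqrt{\sigma_2}\le2(\sigma_1+\sigma_2)^{3/2}$, as is seen by squaring. With AS2, these inequalities show that $\Psi$ is self-concordant with constant $M+\nu^{-1/2}\le\sqrt{2/\tau}$.

**(ii) A single Newton step.** We prove by induction that

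$$\|c\|_D\le\omega,\qquad H\succ0,\qquad\|r\|_{H^{-1}}\le\omega/20. \tag{4.4}$$

The first condition is (3.3). On its own it gives $|c_i|\le\delta s_i$. Hence $x$ is in the domain of $\Psi$, and

$$\frac{\lambda}{1+\delta}\le\bar\lambda\le\frac{\lambda}{1-\delta},\qquad(1-\delta)^2D\preceq\bar D\preceq(1-\delta)^{-2}D. \tag{4.5}$$

Together with (2.3), this gives (4.2). Together with AS3, it gives (4.4) for $k=0$. Suppose now that (4.4) holds at iteration $k$.

*Linearization of the constraints.* Let $\|h\|_H\le3\omega$ and $q=c+Ah-c(x+h)$. Concavity gives $q\ge0$. Convexity of $f$, and (2.4) applied to $\ell(\cdot,\bar\lambda)$, give

$$\bar\lambda^Tq\le\ell(x+h,\bar\lambda)-\ell(x,\bar\lambda)-g^Th\le\tfrac92(1-3\delta)^{-2}\omega^2.$$

Since $D_{ii}\le\lambda_i^2/\nu$, we have $\|q\|_D\le\nu^{-1/2}\lambda^Tq$. Thus, by (4.5),

$$\|c(x+h)-c-Ah\|_D\le0.005\,\omega\quad\text{whenever }\|h\|_H\le3\omega. \tag{4.6}$$

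*The step.* Because $H\succeq A^T\bar DA$, the matrix $\Pi=\bar D^{1/2}AH^{-1}A^T\bar D^{1/2}$ satisfies $0\preceq\Pi\preceq I$. By (2.5), $\lambda-\bar\lambda=\nabla P(c)-\nabla P(0)=\tilde Dc$, where $(1-\delta)D\preceq\tilde D\preceq(1-\delta)^{-1}D$. Therefore

$$g=A^T\bar Dc+r',\qquad r'=r+A^T(\tilde D-\bar D)c.$$

Here $\|A^T\bar Dc\|_{H^{-1}}\le\|c\|_{\bar D}\le1.002\,\omega$, and

$$\|r'\|_{H^{-1}}\le0.05\,\omega+\|(\tilde D-\bar D)c\|_{\bar D^{-1}}\le0.054\,\omega.$$

Writing $\xi=Hp+g$ and using (3.4), we obtain

$$\|g\|_{H^{-1}}\le1.06\,\omega,\qquad\|\xi\|_{H^{-1}}\le0.0212\,\omega,\qquad\|p\|_H\le1.1\,\omega. \tag{4.7}$$

By (i) and (2.4), $x^+$ is in the domain of $\Psi$. Moreover, the vector

$$\bar D^{1/2}(c+Ap)=(I-\Pi)\bar D^{1/2}c+\bar D^{1/2}AH^{-1}(\xi-r')$$

has norm at most $1.078\,\omega$. With (4.5) and (4.6), this gives

$$\|c^+\|_D\le1.1\,\omega. \tag{4.8}$$

*The multipliers.* Applying (2.5) to $\lambda-\lambda^+=\nabla P(c^+)-\nabla P(0)$ yields

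$$(\lambda-\lambda^+)^Tc^+\ge0.998\|c^+\|_D^2,\qquad\|\lambda^+-\lambda\|_{D^{-1}}\le1.11\,\omega. \tag{4.9}$$

In particular, $\|\lambda^+-\lambda\|_{\nabla^2G(\lambda)}\le1.11\,\delta$. As $G$ is self-concordant with constant one, (2.4) and (3.2) give

$$D/1.003\preceq D(\lambda^+,\nu)\preceq1.003\,D. \tag{4.10}$$

*The floor.* We have

$$\tau(t)D(\lambda^+,t)^{-1}=\mu tI+t\,\tau(t)\nabla^2G(\lambda^+). \tag{4.11}$$

Doubling $t$ multiplies each term on the right by a factor between two and four. By (4.8) and (4.10), and because $\frac12(1.003)(1.1)^2<1$, the floor $2\nu$ is acceptable at $(x^+,\lambda^+)$. So Step 3 succeeds. The first condition in (4.4), and hence (4.5), holds at iteration $k+1$.

*The new residual.* By (2.3), $r^+=\nabla\Psi(x^+)$. Applying (2.5) to $\Psi$, with $\zeta=1.1\sqrt2\,\delta$, gives

$$\|r^+\|_{H^{-1}}\le\|\xi\|_{H^{-1}}+\frac{\zeta}{1-\zeta}\|p\|_H\le0.023\,\omega.$$

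We now compare $H^+$ with $\nabla^2\Psi(x^+)$, using the two terms of (2.3). For the first term, $\bar\lambda^+\ge\lambda^+/(1+\delta)$. For the second, $D^+\succeq\frac12D(\lambda^+,\nu)$, so that (4.5), (4.10) and (2.4) give

$$\bar D^+\succeq\frac{(1-\delta)^2(1-1.1\delta)^2}{2(1.003)}\,\nabla^2P(c^+).$$

Thus $H^+\succeq0.496\,\nabla^2\Psi(x^+)\succeq0.49\,H$. Since $\omega\le\sqrt2\,\omega^+$,

$$\|r^+\|_{(H^+)^{-1}}\le(0.023\sqrt2/0.7)\,\omega^+\le\omega^+/20.$$

This completes the induction.

**(iii) Decrease of the error.** Convexity of $\ell(\cdot,\lambda)$, with (4.4), (4.7) and (4.9), gives

$$\ell(x^+,\lambda^+)-\ell(x,\lambda)\ge(\lambda-\lambda^+)^Tc^++r^Tp\ge0.998\|c^+\|_D^2-0.055\,\omega^2.$$

The integrand in (4.1) is nonincreasing, so $\phi(\nu)-\phi(\nu/2)\ge\tau/2$ and $\phi(2\nu)-\phi(\nu)\le\tau$. There are three cases.

- If $\nu^+=\nu/2$, then $E-E^+\ge(\frac13-0.055)\omega^2$.
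- If $\nu^+=\nu$, then $\nu/2$ was not acceptable. By (4.10) and (4.11), $\|c^+\|_D^2>\omega^2/4.012$. Hence $E-E^+\ge0.19\,\omega^2$.
- If $\nu^+=2\nu$, then $\nu$ was not acceptable, so $\|c^+\|_D^2>\omega^2/1.003$. Hence $E-E^+\ge(0.995-0.055-\frac23)\omega^2$.

In every case,

$$E_k-E_{k+1}\ge\omega_k^2/6. \tag{4.12}$$

We next find a dual feasible point close to $\lambda$. For $\|h\|_H\le3\omega$, (2.4) and (4.7) give

$$\Psi(x+h)\ge\Psi(x)-1.06\,\omega\|h\|_H+0.495\|h\|_H^2.$$

The right-hand side exceeds $\Psi(x)$ when $\|h\|_H=3\omega$. Hence $\Psi$ has a minimizer $\hat x$ with $\|\hat x-x\|_H\le3\omega$ and $\Psi(\hat x)\ge\Psi(x)-0.57\,\omega^2$.

Let $\hat c=c(\hat x)$ and $\hat\lambda=-\nabla P(\hat c)$. By (2.3), $\hat x$ minimizes $\ell(\cdot,\hat\lambda)$. Convexity of $P$ gives $0\ge P(\hat c)+\hat\lambda^T\hat c$. Therefore

$$f^*\ge d(\hat\lambda)\ge\Psi(\hat x)\ge\ell(x,\lambda)-0.57\,\omega^2\ge f^*-E. \tag{4.13}$$

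Thus $\hat\lambda\in\mathcal L$, and every $E_k$ is nonnegative. Then (4.12) gives $E_k\ge\omega_k^2/6>0$, and the rest of (a) follows from (4.1) and (4.13).

By (4.4)–(4.6), $\|\hat c\|_D\le4.02\,\omega$. So (2.5) gives $\|\hat\lambda-\lambda\|_{D^{-1}}\le5\omega$. In view of (3.2),

$$\|\hat\lambda-\lambda\|_{\nabla^2G(\lambda)}\le5\delta,\qquad\sqrt\mu\,\|\hat\lambda-\lambda\|\le5\omega. \tag{4.14}$$

We need one further estimate. By (2.4) and $g^Tp=\xi^Tp-\|p\|_H^2$, we have $\Psi(x^+)\le\Psi(x)+\xi^Tp$. Also $\Psi(x)-\ell(x,\lambda)=P(c)+\lambda^Tc\le0.502\,\omega^2$. Hence

$$\ell(x^+,\lambda)\le\Psi(x^+)\le\ell(x,\lambda)+0.6\,\omega^2. \tag{4.15}$$

**(iv) The floor is large on average.** Let $u_i=c_i^+/s_i$. By (2.2), $\lambda_i/\lambda_i^+=1+u_i$. The two terms in the shifts therefore split the constraint values exactly, as

$$c^+=\nu w+v,\qquad w=\nabla G(\lambda)-\nabla G(\lambda^+), \tag{4.16}$$

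where $w_i=u_i/\lambda_i$ and $v_i=\mu_\nu\lambda_iu_i$. This identity holds however inexact the inner iteration is, which is why inner errors do not accumulate. Since $\|c^+\|_D^2=\sum_i(\mu_\nu\lambda_i^2+\nu)u_i^2$, (4.8) gives $\|u\|_1\le1.2\,\delta\sqrt m$ and

$$|\lambda^Tw|\le1.2\,\delta\sqrt m,\qquad\|v\|\le1.2\,\delta\sqrt{\mu\nu}. \tag{4.17}$$

Let $y\in\mathcal M$ and $\rho=\|\hat\lambda-y\|$. We have $f^*\le\ell(x^+,y)=\ell(x^+,\lambda)+(\lambda-y)^Tc^+$. So (4.1) and (4.15) give

$$E\le(\lambda-y)^Tc^++2\delta^2\nu.$$

By (4.14), (4.17) and the arithmetic-geometric mean inequality,

$$\frac{(\lambda-y)^Tv}{\nu}\le1.2\,\delta\rho\sqrt{\mu/\nu}+6\delta^2\le\frac E{2\nu}+\frac{\delta^2\mu\rho^2}E+6\delta^2.$$

Substituting (4.16), we obtain

$$\frac E{2\nu}\le(\lambda-y)^Tw+8\delta^2+\frac{\delta^2\mu\rho^2}E. \tag{4.18}$$

Put $z_i=y_i/\lambda_i$ and $z_i^+=y_i/\lambda_i^+=z_i(1+u_i)$. We claim that

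$$(1-z_i)u_i+(z_i^+-1)_+-(z_i-1)_+\le|u_i|.$$

If $z_i^+\ge1$, the left-hand side is $u_i+(z_i-1)-(z_i-1)_+\le u_i$. If $z_i^+<1$ and $z_i\le1$, it is $(1-z_i)u_i$. If $z_i^+<1<z_i$, it is $-(z_i-1)(1+u_i)<0$. This proves the claim, and summing over $i$ gives

$$(\lambda-y)^Tw\le\Gamma(y,\lambda)-\Gamma(y,\lambda^+)+1.2\,\delta\sqrt m. \tag{4.19}$$

Since $\mathcal M$ may contain more than one point, we let $y$ follow the iterates. Set $y^{(-1)}=\lambda^*$. Let $y^{(k)}$ be the point closest to $\hat\lambda^{(k)}$ in

$$\{y\in\mathcal M\mid y\le\max(\hat\lambda^{(k)},y^{(k-1)})\}, \tag{4.20}$$

a set which contains $y^{(k-1)}$. Write $\rho_k=\|\hat\lambda^{(k)}-y^{(k)}\|$ and $\Gamma_k=\Gamma(y^{(k-1)},\lambda^{(k)})$. The upper bound in (4.20), together with (4.14), gives

$$\Gamma(y^{(k)},\lambda^{(k)})\le\Gamma_k+\Gamma(\hat\lambda^{(k)},\lambda^{(k)})\le\Gamma_k+5\delta\sqrt m.$$

Using $y=y^{(k)}$ in (4.18) and (4.19), we conclude that

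$$\frac{E_k}{2\nu_k}\le\Gamma_k-\Gamma_{k+1}+7\delta\sqrt m+\frac{\delta^2\mu\rho_k^2}{E_k}. \tag{4.21}$$

**(v) The number of iterations.** We have $\rho_k\le R$, because $\hat\lambda^{(k)}$ and $y^{(k)}$ both lie in $\mathcal L$. A second bound comes from a familiar use of (2.6); compare Luo and Tseng (1993). By (4.13),

$$E\ge\hat\lambda^Tc(x^*)+\big[\ell(x^*,\hat\lambda)-d(\hat\lambda)\big],$$

and both terms on the right are nonnegative. Let $k<N$, and note that $\hat\lambda\le2\lambda$ by (4.14). A steepest descent step of length $t\le1$ for $\ell(\cdot,\hat\lambda)$, taken from $x^*$, shows that

$$E\ge t\|g_\ell(x^*,\hat\lambda)\|-\tfrac12\beta_Nt^2.$$

The choice $t=\sqrt{E/(\beta_N+E_0)}$ gives $\|g_\ell(x^*,\hat\lambda)\|\le\frac32\sqrt{E(\beta_N+E_0)}$. Also $\hat\lambda^Tc(x^*)\le E\le\sqrt{E(\beta_N+E_0)}$. Applying (2.6) to the set (4.20), we find that

$$\rho_k^2\le\kappa_NE_k\quad\text{for }k<N. \tag{4.22}$$

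Let $\psi(t)=\min\{\kappa_N,R^2/t\}$, so that $\rho_k^2/E_k\le\psi(E_k)$ for $k<N$. Define

$$K(t)=\delta\big(7\sqrt m+\sqrt{\Gamma_0/L}\big)+\delta^2\mu\psi(t),\qquad K_k=K(E_k).$$

The $K_k$ are nondecreasing and the $\Gamma_k$ are nonnegative. Dividing (4.21) by $K_k$ and summing therefore gives

$$\sum_{k<N}\frac{E_k}{2\nu_kK_k}\le N+\frac{\Gamma_0}{K_0}.$$

Call iteration $k$ *productive* if $E_k\le4\nu_kK_k$. Each unproductive iteration contributes more than two to this sum. So, if $N_p$ of the first $N$ iterations are productive, then $N\le2N_p+\Gamma_0/K_0$.

At a productive iteration, (4.12) and $1/\tau=1/\nu+M^2$ give

$$1\le\frac6{\delta^2}\Big(\frac{4K_k}{E_k}+M^2\Big)(E_k-E_{k+1})\le\frac6{\delta^2}\int_{E_{k+1}}^{E_k}\Big(\frac{4K(t)}t+M^2\Big)dt.$$

Since $E_N\ge\epsilon$, summation yields

$$N\le\frac{336}\delta\sqrt m\,L+\frac{49}\delta\sqrt{\Gamma_0L}+\frac{12}{\delta^2}M^2E_0+48\mu\int_\epsilon^{E_0}\frac{\psi(t)}t\,dt.$$

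The integral is at most $\min\{\kappa_NL,R^2/\epsilon\}$, which proves (b).

**(vi) The averaged iterate.** Let $\bar\nu=N/T_N$. The Cauchy-Schwarz inequality gives $T_N^{-1}\sum_{k<N}\nu_k^{-1/2}\le\sqrt{\bar\nu}$. By concavity and (4.16),

$$T_N\,c(\bar x^{(N)})\ge\nabla G(\lambda^{(0)})-\nabla G(\lambda^{(N)})+\sum_{k<N}v^{(k)}/\nu_k.$$

The vector $-\nabla G(\lambda^{(N)})$ is positive. Hence (4.17) gives

$$\|\min(c(\bar x^{(N)}),0)\|\le\|\nabla G(\lambda^{(0)})\|\,\bar\nu+1.2\,\delta\sqrt{\mu\bar\nu}.$$

Next, (4.13) and (4.15) give

$$f(x^+)=\ell(x^+,\lambda)+\lambda^Tc^+\le f^*+1.2\,\omega^2+\nu\lambda^Tw+\lambda^Tv.$$

Averaging, and using (4.17) and the convexity of $f$, we obtain

$$f(\bar x^{(N)})-f^*\le2\delta\Big(\sqrt m\,\bar\nu+\max_{k<N}\|\lambda^{(k)}\|\sqrt{\mu\bar\nu}\Big).$$

It remains to bound $\bar\nu$. By (4.12), $\sum_{k\ge j}\tau(\nu_k)\le6E_j/\delta^2$. Under the hypothesis of (c), this implies $M^2\tau(\nu_k)\le\frac12$, and so $\nu_k\le2\tau(\nu_k)$, for all $k\ge j$. Hence

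$$T_N\ge\frac{(N-j)^2}{\sum_{k=j}^{N-1}\nu_k}\ge\frac{\delta^2N^2}{48E_j}.$$

Thus $\bar\nu\le48E_j/(\delta^2N)$, and (c) follows.

**(vii) Linear convergence.** In this part, implied constants may depend on the problem, the start and $\mu$, but not on $N$. Taking $\epsilon=E_N$ in (4.3) gives

$$N=O\big((1+\mu\kappa_N)(1+\log(E_0/E_N))\big). \tag{4.23}$$

If $\mu=0$, this says that $E_N$ converges R-linearly. Suppose that $\mu>0$. By (4.9),

$$\sqrt\mu\,\|\lambda^{(k+1)}-\lambda^{(k)}\|\le1.11\,\omega_k. \tag{4.24}$$

Since $\sum_k\omega_k^2\le6E_0$, we have $\|\lambda^{(k)}\|=O(\sqrt{k+1})$, and hence $\kappa_N=O(\sqrt N)$. Now (4.23) shows that $E_N=O(e^{-\gamma\sqrt N})$ for some $\gamma>0$. As $\omega_k\le\sqrt{6E_k}$, the $\omega_k$ are summable. Therefore $\lambda^{(k)}$ converges and the $\kappa_N$ are bounded.

A second application of (4.23) shows that $E_N$ converges R-linearly, and by (4.24) so does $\lambda^{(k)}$. Its limit lies in $\mathcal M$, by (4.14) and (4.22).

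The assertions about $\bar x^{(N)}$ follow from (c), with $j=\lfloor N/2\rfloor$, and from the inequality $f(x)-f^*\ge\lambda^{*T}c(x)$. ∎

The term in $\mu$ is not a price paid for stopping the inner iteration early. Consider minimizing $\frac14\kappa x^2+x$ subject to $x\ge0$, for which $d(\lambda)=-(\lambda-1)^2/\kappa$. The classical method of multipliers with exact minimization divides the dual gap by $(1+2/(\mu\kappa))^2$ at each update. It therefore needs at least $\frac14\mu\kappa L$ updates to divide that gap by $e^L$.

For quadratic data, the short-step rate is attained with a fixed positive penalty parameter.

**Corollary 4.2** *Assume AS1 and AS3, and that $f$ and the $c_i$ are quadratic or linear, with $M=0$. Let $\lambda^{(0)}\ge\lambda^*$, and let $\nu_0$ be acceptable for $\mu=0$. Then there are an absolute constant $a_1$ and a threshold $\mu_*>0$, depending on the problem and the start, such that for every $\mu\in[0,\mu_*]$*

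$$E_k\le E_0\exp\Big(-\frac{k}{a_1\sqrt m}\Big)\quad\text{for all }k\ge0. \tag{4.25}$$

**Proof.** The floor $\nu_0$ is acceptable for every $\mu$, and $\Gamma_0=0$. Let $a_1=a+48$. By (4.3), the bound (4.25) holds for $k=N$ whenever $\mu\kappa_N\le\sqrt m$.

Suppose that (4.25) holds for all $k<N$. Summing (4.24), with $\omega_k\le\sqrt{6E_k}$, bounds $\sqrt\mu\,\|\lambda^{(k)}-\lambda^{(0)}\|$ for $k<N$ by an absolute multiple of $\sqrt{mE_0}$. Hence $\mu\kappa_N\le C(\mu+\sqrt\mu)$, with $C$ independent of $N$ and $\mu$. Any $\mu_*$ with $C(\mu_*+\sqrt{\mu_*})\le\sqrt m$ completes the induction. ∎

No strictly feasible point is needed here. With the start described after AS3, one may choose $\nu_0$, and hence $E_0$, to grow at most linearly with $\Lambda$. Overestimating $\lambda^*$ thus increases the iteration bound only logarithmically, although it may lower $\mu_*$.

The bound (4.2) controls the Hessians from above. To control them from below, we use the analogue of the definiteness condition AS9 of Conn, Gould and Toint (1992).

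**Corollary 4.3** *Assume AS1–AS3 and $\mu>0$. Let $\lambda^\infty=\lim\lambda^{(k)}$ and $\mathcal P=\{i\mid\lambda_i^\infty>0\}$. Suppose that*

$$H_\ell(x^*,\lambda^\infty)+\mu^{-1}\sum_{i\in\mathcal P}\nabla c_i(x^*)\nabla c_i(x^*)^T\succ0, \tag{4.26}$$

*as is always so when $f$ is strongly convex. Then $x^{(k)}$ converges to $x^*$, and the condition numbers of the $H^{(k)}$ are bounded. A number of conjugate gradient steps independent of $k$ therefore achieves (3.4).*

**Proof.** Both $\omega_k$ and $\nu_k$ tend to zero, and $D^{(k)}_{ii}\to1/\mu$ for $i\in\mathcal P$. By (4.4), $c_i(x^{(k)})\to0$ for these $i$. Moreover,

$$|\lambda^Tc|\le\|\lambda\|_{D^{-1}}\|c\|_D\le\omega\sqrt{\mu_\nu\|\lambda\|^2+m\nu}\to0,$$

so that $f(x^{(k)})\to f^*$ by Theorem 4.1(a). Thus the convex function

$$\Theta(x)=\max\big\{f(x)-f^*,\ -c_i(x)\ (i\in\mathcal P)\big\}$$

tends to zero along the iterates.

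On the convex set where $\Theta\le0$, we have $f^*\le\ell(x,\lambda^\infty)\le f(x)\le f^*$. So $\ell(\cdot,\lambda^\infty)$ is constant on this set, and the $c_i$, $i\in\mathcal P$, vanish on it. By (4.26), it contains no segment issuing from $x^*$. Hence $x^*$ is the unique minimizer of $\Theta$, and $x^{(k)}\to x^*$.

Finally, (4.2) bounds $H^{(k)}$ from above. By (2.3) and (4.5), $H^{(k)}$ is eventually at least half the matrix in (4.26). ∎

## 5 The general case

The analysis uses little that is special to the nonnegative orthant. Consider minimizing $f(x)$ subject to

$$c(x)=Ax-b\in\mathcal K, \tag{5.1}$$

where $\mathcal K$ is a closed, convex, pointed cone with non-empty interior. Multipliers now lie in the dual cone $\mathcal K^*$, with $\lambda^{(0)}$ in its interior. The assumptions AS1–AS3 and the definitions of $d$, $\mathcal L$ and $R$ are read accordingly.

Let $G$ be a barrier for $\mathcal K^*$ which is self-concordant with constant one and satisfies $G(t\lambda)=G(\lambda)-\vartheta\log t$. We use the following facts (Nesterov and Nemirovskii, 1994, sections 2.3 and 2.4). The parameter satisfies $\vartheta\ge1$, and

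$$-\nabla G(\lambda)\in\mathcal K,\qquad\|\lambda\|^2_{\nabla^2G(\lambda)}=\vartheta.$$

In addition, the conjugate of a self-concordant function with positive definite Hessian is self-concordant with the same constant.

In place of the function $P$ of (2.1), we take the proximal penalty

$$P(c)=\sup_y\Big\{-y^Tc-\tfrac12\mu_\nu\|y-\lambda\|^2-\nu\big[G(y)-G(\lambda)-\nabla G(\lambda)^T(y-\lambda)\big]\Big\}. \tag{5.2}$$

Algorithm 3.1 is otherwise unchanged. The matrix $D(\lambda,\nu)$ is the last expression in (3.2), and $\bar\lambda=-\nabla P(c)$ is the maximizer in (5.2). For semidefinite programming, with $G=-\log\det$, this maximizer solves $\mu_\nu y-\nu y^{-1}=\mu_\nu\lambda-\nu\lambda^{-1}-c$. It is found from one eigenvalue decomposition.

We redefine

$$\Gamma_k=-\lambda^{*T}\nabla G(\lambda^{(k)})\ge0,\qquad\kappa=\sup_{\lambda\in\mathcal L,\ \lambda\ne\lambda^*}\frac{\|\lambda-\lambda^*\|^2}{f^*-d(\lambda)}\in[0,\infty].$$

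If $\lambda^{(0)}-\lambda^*\in\mathcal K^*$, then $\Gamma_0\le\vartheta$.

**Theorem 5.1** *Assume AS1–AS3 for the constraint (5.1), and use the penalty (5.2). Then parts (a), (b) and (c) of Theorem 4.1 hold, with $m$ replaced by $\vartheta$, $\kappa_N$ by $\kappa$, and $\|\min(c,0)\|$ by $\operatorname{dist}(c,\mathcal K)$. The last term of (4.3) is read as zero when $\mu=0$.*

**Proof.** The function (5.2) is the conjugate, evaluated at $-c$, of a function which is self-concordant with constant $\nu^{-1/2}$ and has minimum value zero at $\lambda$. So $P$ is self-concordant with that constant, and $P(0)=0$, $\nabla P(0)=-\lambda$ and $\nabla^2P(0)=D$. Since $c$ is affine, the conclusions of part (i) follow.

Parts (ii) and (iii) used the orthant for three purposes only. The first was to place $x$ in the domain of $\Psi$, which now follows from (2.4). The others were to prove (4.6) and to compare values of $H_\ell$. Now the left-hand side of (4.6) is zero, and $H_\ell$ does not depend on $\lambda$. Thus both parts stand.

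The optimality condition for (5.2) is (4.16), with $v=\mu_\nu(\lambda-\lambda^+)$. By (4.9), $\|v\|\le1.11\sqrt{\mu_\nu}\,\omega$. By (2.5) applied to $G$,

$$|\lambda^Tw|\le\sqrt\vartheta\,\frac{1.11\,\delta}{1-1.11\,\delta}.$$

Hence (4.17) holds with $\vartheta$ in place of $m$, and (4.18) follows as before.

We take $y=\lambda^*$ at every iteration. Then $(\lambda-y)^Tw=\lambda^Tw+\Gamma_k-\Gamma_{k+1}$, which gives (4.21). By (4.13), $\rho_k\le R$ and $\rho_k^2\le\kappa E_k$, so the counting argument in part (v) applies. Part (vi) applies because $-\nabla G(\lambda^{(N)})\in\mathcal K$. ∎

In particular, suppose that $f$ is a convex quadratic, $\mu=0$ and $\lambda^{(0)}-\lambda^*\in\mathcal K^*$. Then $O(\sqrt\vartheta\,(1+L))$ Newton steps suffice. There is no analogue of (2.6) for general cones, so for $\mu>0$ we obtain a linear rate only when $\kappa$ is finite.

## 6 Conclusions

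For convex problems satisfying AS1–AS3, a floor under the weights of the Lagrangian barrier function makes one Newton step sufficient at every outer iteration. Convergence is linear for any fixed penalty parameter, without nondegeneracy assumptions. The bound on the total work is an interior-point term plus a multiplier-method term, together with terms for the start and for nonquadratic data.

The steps we have analyzed are short and the constants are large, so we make no claim of practical efficiency. The threshold $\mu_*$ depends on the problem, and the algorithm does not compute it. Long-step variants and nonconvex problems remain open.

## References

[Conn, Gould and Toint, 1992] A. R. Conn, N. I. M. Gould and Ph. L. Toint. On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear inequality constraints and simple bounds. Report 92/14, Department of Mathematics, FUNDP, Namur, 1992.

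[Conn, Gould and Toint, 1997] A. R. Conn, N. I. M. Gould and Ph. L. Toint. A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds. *Mathematics of Computation*, 66:261–288, 1997.

[De Marchi, Malitsky and Taylor, 2026] A. De Marchi, Y. Malitsky and A. B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.

[Eckstein, 1993] J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Mathematics of Operations Research*, 18:202–226, 1993.

[Freund, 1991] R. M. Freund. Theoretical efficiency of a shifted-barrier-function algorithm for linear programming. *Linear Algebra and its Applications*, 152:19–41, 1991.

[Hoffman, 1952] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

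[Laude, 2026] E. Laude. All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710, 2026.

[Lee and Sidford, 2019] Y. T. Lee and A. Sidford. Solving linear programs with $\tilde O(\sqrt{\text{rank}})$ linear system solves. arXiv:1910.08033, 2019.

[Luo and Tseng, 1993] Z.-Q. Luo and P. Tseng. On the convergence rate of dual ascent methods for linearly constrained convex minimization. *Mathematics of Operations Research*, 18:846–867, 1993.

[Melman and Polyak, 1996] A. Melman and R. Polyak. The Newton modified barrier method for QP problems. *Annals of Operations Research*, 62:465–519, 1996.

[Nesterov and Nemirovskii, 1994] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[Polyak, 1992] R. Polyak. Modified barrier functions (theory and methods). *Mathematical Programming*, 54:177–222, 1992.

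[Pougkakiotis and Gondzio, 2021] S. Pougkakiotis and J. Gondzio. An interior point-proximal method of multipliers for convex quadratic programming. *Computational Optimization and Applications*, 78:307–351, 2021.

[Rockafellar, 1976] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1:97–116, 1976.

[Tapia, 1977] R. A. Tapia. Diagonalized multiplier methods and quasi-Newton methods for constrained optimization. *Journal of Optimization Theory and Applications*, 22:135–194, 1977.

[Tseng and Bertsekas, 1993] P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 60:1–19, 1993.

[Zhang *et al.*, 2025] R.-J. Zhang, R. Diao, X.-W. Liu and Y.-H. Dai. A Newton augmented Lagrangian method for symmetric cone programming with complexity analysis. arXiv:2506.04802, 2025.
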